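\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf The Cost of Learning Optimal Dynamic Pricing and Capacity Control in a $GI/GI/1$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a provider who controls the price and the service speed of a $GI/GI/1$ queue. The demand curve is known, but the interarrival and service distributions are known only through their means. Existing logarithmic regret bounds for this model compete with the best fixed price and capacity, and their constants deteriorate with congestion. We compete with the best \emph{dynamic} policy, which knows both distributions and may react to the whole history. In a market of size $\nu$, an algorithm that re-estimates the distributions and re-solves the control problem on a doubling schedule has regret at most $C(1+\nu^{-2/3}\log N)$ after $N$ customers. The constant $C$ does not depend on $\nu$, although the optimally controlled queue enters heavy traffic as $\nu$ grows. For every large $\nu$ and all large $N$, we prove a matching lower bound $c\,\nu^{-2/3}\log N$ for all policies. Thus the coefficient of $\log N$ vanishes in heavy traffic. The main step is a stability theorem for the optimal policy that holds uniformly in $\nu$. We assume no uniform stability, no exponential moments and no convexity of a steady-state objective.
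\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Methodology}

\subsubsection{Dynamic pricing and capacity sizing in queue}
Consider a single-server queue in which a fee $p$ generates demand at rate $\lambda(p)$, service at speed $\mu$ costs $\mathsf c(\mu)$ per unit of time, and every customer present causes a holding cost. Chen, Liu and Hong \cite{CLH} asked how to operate this system when the shapes of the interarrival and service distributions are unknown. Their algorithm, GOLiQ, learns the best constant pair $(\mu,p)$ with regret $O(\log^2N)$ over $N$ customers. Li, Liang, Chen and Zhang \cite{LLCZ} improved the bound to $O(\log N)$. The aim in \cite{CLH} was an alternative to heavy-traffic analysis that works at every system scale.

Two obstacles remain. First, a constant pair is far from optimal. In a market of size $\nu$, static pricing loses order $\nu^{1/2}$ per unit of time relative to the fluid optimum, whereas congestion-dependent pricing loses only order $\nu^{1/3}$ \cite{KR}. Second, the regret constants depend on a uniform stability margin. That margin disappears as $\nu$ grows, because it is optimal to run a large system close to full utilization.

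We therefore ask: \emph{what does it cost to learn the optimal dynamic policy, and how does this cost depend on the scale of the system?}

\subsubsection{A model-based learning method}
Our algorithm works in cycles of doubling length. At the start of a cycle it estimates the two distributions nonparametrically and solves the average-cost control problem for the estimates. It follows the resulting feedback rule until the cycle ends. We call it \emph{Plug-in Online Control in Queue} (POCiQ).

Regret is measured against the best long-run profit of any nonanticipating policy that knows the distributions. We show that the regret of POCiQ satisfies
\begin{equation}\label{eq:intro}
R(N)\le C\big(1+\nu^{-2/3}\log N\big)
\end{equation}
for all $N$ and $\nu$, and that the term $\nu^{-2/3}\log N$ cannot be improved.

\subsection{Advantages, Challenges and Contributions}

\subsubsection{Online learning in heavy traffic}
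A congested queue forgets its initial state slowly, so its steady-state performance is hard to measure. This suggests that learning becomes expensive in heavy traffic. Bound \eqref{eq:intro} shows the opposite: the total loss stays below a constant independent of $\nu$ for the first $\exp(\nu^{2/3})$ customers.

The intuition is as follows. Each customer supplies a fresh sample from each distribution, however slowly the queue mixes. Under optimal control, randomness costs order $\nu^{-2/3}$ per customer. A relative error $m^{-1/2}$ in the model should raise this cost by a fraction $1/m$, and these fractions sum to $\log N$.

\subsubsection{Challenges}
To make this rigorous we must bound the effect of a model error on the \emph{increments} of the relative value function, uniformly in $\nu$. A one-step error persists for about $\nu^{2/3}$ customers, so a contraction argument loses too much. A diffusion approximation does not suffice either, since at fixed $\nu$ it leaves a fixed error and hence linear regret. In addition, the optimal drift at workload $w$ behaves like $1/w$ near the empty state, where the diffusion limit is singular. We therefore work with the exact Bellman equation.

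\subsubsection{Main contributions}
\begin{itemize}
\item We prove that the optimal dynamic policy is Lipschitz in the interarrival and service distributions, with a weight that shrinks in heavy traffic (Theorem~\ref{thm:stab}).
\item We prove \eqref{eq:intro} (Theorem~\ref{thm:upper}). To our knowledge this is the first logarithmic regret bound against the optimal dynamic pricing and capacity policy of a $GI/GI/1$ queue, even at a fixed scale. Unstable actions are allowed, as asked for in \cite{CLH}.
\item We prove a matching lower bound for all policies (Theorem~\ref{thm:lower}). In large markets this determines the minimax coefficient of $\log N$ up to a factor independent of $\nu$.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:lit} reviews related work. Section~\ref{sec:model} defines the model and the benchmark. Section~\ref{sec:regret} presents the stability theorem, and Section~\ref{sec:alg} gives the algorithm and the two regret bounds. Section~\ref{sec:concl} concludes. Complete proofs follow in the Supplementary Material.

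\section{Related Literature}\label{sec:lit}

\paragraph{Pricing and capacity control in queues.}
Lee and Ward \cite{LW} solve the static $GI/GI/1$ problem in heavy traffic. Ata and Shneorson \cite{AS} solve the dynamic problem for the $M/M/1$ queue. The order $\nu^{1/3}$, and the diffusion control problem behind it, are due to Kim and Randhawa \cite{KR} in a Markovian model; see also Qu and Varma \cite{QV}. Our Lemma~\ref{lem:profile}(a) is a $GI/GI/1$ version of their upper bound. In all of these papers the model is known.

\paragraph{Online learning in queues.}
The closest papers are \cite{CLH}, \cite{LLCZ} and Che, Dong and Tong \cite{CDT}. They use the same scaled input sequences and known demand curve as we do, with a static benchmark and constants that depend on ergodicity rates. For unknown demand, \cite{CLH2} obtains regret $O(\sqrt T\log T)$ against the static optimum. Chen, Hong and Liu \cite{CHL} learn threshold pricing policies in a birth--death model, with nearly matching bounds of order $\sqrt T$. They ask for regret lower bounds that capture heavy-traffic effects. Theorem~\ref{thm:lower} gives one in the information setting of \cite{CLH}.

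\paragraph{Fast rates for plug-in control.}
Curvature in the action turns a first-order error in the action gradient into a second-order loss. This mechanism appears in Mania, Tu and Recht \cite{MTR}, Duan and Wainwright \cite{DW}, and Wang, Blanchet and Glynn \cite{WBG}, and we use it in the last step of Theorem~\ref{thm:stab}. Blanchet, Hao and Xu \cite{BHX} obtain logarithmic regret for episodic diffusions uniformly in the time step, with constants exponential in the physical horizon. These results concern linear-quadratic, finite-horizon or discounted problems. Our main task is the gradient estimate itself, for an average-cost problem whose relaxation time is unbounded. We adapt several classical tools: vanishing discount, Hardy's inequality, the cutoff proof of interior gradient estimates, Tanaka's formula and Le Cam's two-point method.

\section{Problem Setting and Algorithm Outline}\label{sec:model}

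\subsection{Model and Assumptions}
As in \cite{CLH}, let $(U_n)$ and $(V_n)$ be independent i.i.d.\ sequences of nonnegative random variables with unit means. Service is first-in-first-out. When customer $n$ arrives, the provider selects the speed $\mu_n$ for this customer and the price $p_n$ posted to the next one. The service time is $V_n/\mu_n$, and the next arrival occurs $U_n/\lambda(p_n)$ later.

We use the coordinates $s=1/\mu$ and $r=1/\lambda(p)$. The action $a=(s,r)$ ranges over a rectangle $\cA=[\underline s,\bar s]\times[\underline r,\bar r]\subset(0,\infty)^2$, and the waiting times satisfy
\[
W_1=0,\qquad W_{n+1}=(W_n+s_nV_n-r_nU_n)^+ .
\]
A \emph{policy} chooses $a_n$ as a measurable function of $(U_i,V_i)_{i<n}$ and an independent random seed. Thus a service requirement is revealed once its speed is chosen, and $W_n$ is known when $a_n$ is chosen.

Stage $n$ lasts $r_nU_n$ and costs $h(W_n+s_nV_n)+\mathsf c(\mu_n)s_nV_n-p_n$. Its conditional expected cost is $h(W_n+s_n)+k(a_n)$, where
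\[
k(s,r)=s\,\mathsf c(1/s)-r\,\Pi(1/r),\qquad \Pi(\lambda)=\lambda\,p(\lambda),
\]
and $p(\lambda)$ is the inverse demand function. Unlike \cite{CLH}, we charge nothing for an idle server, since a dynamic provider can switch it off.

A market of size $\nu$ has demand $\nu\lambda(p)$, speed $\nu\mu$, staffing cost $\nu\mathsf c(\mu)$ and holding cost $h_0$. Measuring time in units of $1/\nu$ gives the model above with $h=h_0/\nu$ and leaves all monetary amounts unchanged. We take $0<h\le1$.

\begin{assumption}[Demand rate and staffing cost]\label{as:cost}
\leavevmode
\begin{enumerate}
\item[(a)] Demand is strictly decreasing, and $\Pi$ is $C^2$ with $\Pi''<0$.
\item[(b)] $\mathsf c$ is $C^2$ on $[0,1/\underline s]$, with $\mathsf c(0)=0$ and $\mathsf c''>0$.
\item[(c)] $\Pi'(\lambda^\circ)=\mathsf c'(\lambda^\circ)$ for some $\lambda^\circ$ interior to both the range of demand rates and the range of speeds.
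\end{enumerate}
\end{assumption}

The logistic demand and quadratic cost of \cite{CLH} satisfy (a) and (b). Put
\[
r^\circ=1/\lambda^\circ,\quad a^\circ=(r^\circ,r^\circ),\quad f^\circ=\mathsf c(\lambda^\circ)-\Pi(\lambda^\circ),\quad y=\lambda^\circ\mathsf c'(\lambda^\circ)-\mathsf c(\lambda^\circ)>0,
\]
and let $d(a)=s-r$ be the drift. Here $f^\circ$ is the fluid cost rate and $y$ is the shadow price of server time. Direct differentiation shows that, for some $\alpha>0$,
\begin{equation}\label{eq:G}
G(a)\equiv k(a)-f^\circ r+y\,d(a)\quad\text{satisfies}\quad G(a^\circ)=0,\quad\nabla G(a^\circ)=0,\quad\nabla^2G\succeq\alpha\,\mathrm{Id}.
\end{equation}

Fix a constant $\kappa$. Let $\cK$ be the set of pairs $P=(F_U,F_V)$ of distributions on $[0,\infty)$ with
\[
\EE U=\EE V=1,\qquad \EE U^{20}\le\kappa,\qquad\EE V^{20}\le\kappa,\qquad \operatorname{Var}U\ge1/\kappa .
\]

\begin{assumption}[Interarrival and service times]\label{as:dist}
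The true pair lies in the subset $\cK_0\subset\cK$ on which $U$ has a density $q$ of bounded variation on $\RR$ with $\int(1+|u|)^5|dq|(u)\le\kappa$.
\end{assumption}

Phase-type, uniform and lognormal interarrival times qualify. The service distribution may have atoms. We have not tried to minimize the number of moments.

\paragraph{Notation.} The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\lambda(\cdot)$, $\mathsf c(\cdot)$, $\cA$ and $\kappa$. A constant $C_h$ may also depend on $h$. Derivatives of convex functions are left derivatives. We write $\xi_a=sV-rU$ and $P_a\phi(w)=\EE\phi(w+\xi_a)$ for functions $\phi$ on $\RR$, and $P_\circ=P_{a^\circ}$.

\subsection{The Dynamic Benchmark}

\begin{lemma}[Bellman equation]\label{lem:bell}
For each $P\in\cK$ there are a number $f^*$ with $|f^*|\lesssim1$ and a convex function $J\ge0$ vanishing on $(-\infty,0]$ such that, for $w\ge0$, we have $J'(w)\lesssim1+hw$ and
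\[
J(w)=\min_{a\in\cA}Q(w,a),\qquad Q(w,a)\equiv h(w+s)+k(a)-f^*r+P_aJ(w).
\]
\end{lemma}

The function $Q(w,\cdot)$ is $\alpha$-strongly convex. We denote its minimizer by $a_P(w)$. The Bellman gap then satisfies
\begin{equation}\label{eq:gap}
\Delta(w,a)\equiv Q(w,a)-J(w)\ge\tfrac\alpha2|a-a_P(w)|^2 .
\end{equation}
Following \cite{CLH}, regret is the expected cost minus the benchmark rate times the expected elapsed time:
\[
R(N)=\EE\sum_{n\le N}\big[h(W_n+s_n)+k(a_n)-f^*r_n\big].
\]
Telescoping gives
\begin{equation}\label{eq:tele}
R(N)=\bar R(N)-\EE J(W_{N+1}),\qquad \bar R(N)\equiv\sum_{n\le N}\EE\Delta(W_n,a_n).
\end{equation}
So $\bar R$ is the regret when leftover work is also charged.

\begin{lemma}[Comparison of the two regrets]\label{lem:two}
For every $P\in\cK$, every policy and every $N$,
\[
\bar R(\lfloor N^{1/3}\rfloor)-C_h\le R(N)\le\bar R(N).
\]
\end{lemma}

In particular, $R(N)\ge-C_h$ for every policy, while $R(N)\le0$ under $a_P$. Hence $f^*$ is the optimal long-run cost per unit of time over \emph{all} policies. We prove the upper bound for $\bar R$ and the lower bound for $R$, so that both hold for either definition.

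\subsection{Outline of POCiQ}
Dividing the observed times by the chosen $r_n$ and $s_n$ recovers $U_n$ and $V_n$, so no exploration is needed. Each cycle has three steps.
\begin{enumerate}
\item Form an estimate $\hat P\in\cK$ from all past data.
\item Solve the Bellman equation for $\hat P$.
\item Use the actions $a_n=a_{\hat P}(W_n)$ until the amount of data has doubled.
\end{enumerate}

\subsection{System Dynamics under Optimal and Plug-in Policies}
Put $\gamma=f^*-f^\circ$, $M(w)=J(w)-yw$ and $z=M'$. Then $M$ is convex, $z=-y$ on $(-\infty,0]$, and the Bellman equation becomes
\begin{equation}\label{eq:bell}
M(w)=\min_{a\in\cA}\big\{h(w+s)+G(a)-\gamma r+P_aM(w)\big\},\qquad w\ge0 .
\end{equation}
The natural workload scale is $\ell=h^{-1/3}$. For $w\ge0$ define the weights
\[
\om(w)=\frac1{1+w}+\sqrt{h(1+w)},\qquad t(w)=1+\frac w\ell,\qquad g(w)=\om(w)\,t(w)^2,
\]
and extend them to $w<0$ by their values at $0$. Both $\om$ and $g$ are of order $1/\ell$ when $w\asymp\ell$. We often use the elementary bounds
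\[
\frac1\ell\le\om(w)\le\frac1{1+w^+}+\frac{\sqrt{t(w)}}\ell,\qquad
\frac{\om(w+u)}{\om(w)}\le1+|u|,\qquad\frac{t(w+u)}{t(w)}\le1+|u| .
\]

The next two lemmas need no density, so they also apply to the estimated models.

\begin{lemma}[Profile of the optimal control]\label{lem:profile}
For every $P\in\cK$:
\begin{enumerate}
\item[(a)] $0\le\gamma\lesssim\ell^{-2}$;
\item[(b)] $|z|\lesssim\om+\om^2$ on $\RR$;
\item[(c)] $|a_P(w)-a^\circ|\lesssim\om(w)$ for $w\ge0$;
\item[(d)] $|z(w+u)-z(w)|\lesssim(1+|u|)^3\om(w)^2$ for all $w,u\in\RR$;
\item[(e)] $z(w)>0$ and $d(a_P(w))\le-c/\ell$ for $w\ge C\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lyapunov bounds]\label{lem:lyap}
Let $P\in\cK$ be the true pair.
\begin{enumerate}
\item[(a)] For a small constant $c_0>0$, the function $\Lambda(w)=M(w)+c_0\log(1+w)$ satisfies
\[
\EE\Lambda\big((w+\xi_a)^+\big)-\Lambda(w)\le\Delta(w,a)-c\big(\om(w)^2+|a-a^\circ|^2\big)+C\ell^{-2}
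\]
for all $w\ge0$ and $a\in\cA$. Moreover $\Lambda\ge-C_h$ and $|\Lambda(w)|\lesssim\log(1+w)+t(w)^2$.
\item[(b)] Suppose that $a_n=a_{\hat P_n}(W_n)$ for all $n$, where $\hat P_n\in\cK$ may depend on the past. Then $\sum_{n\le N}\EE\,t(W_n)^{11}\lesssim N$ and $\EE\,t(W_N)^{12}\lesssim N$.
\end{enumerate}
\end{lemma}

\section{Regret Analysis}\label{sec:regret}
By \eqref{eq:tele}, it suffices to bound the Bellman gap of an action that is optimal for the wrong model. We measure model error by the weighted Kolmogorov distance
\[
\eps(P,\hat P)=\max_{X\in\{U,V\}}\ \sup_{x\ge0}\,(1+x)^5\,|F_X(x)-\hat F_X(x)|,
\]
which is bounded on $\cK\times\cK$. A hat marks the objects that belong to $\hat P$. The gap $\Delta$ always refers to $P$.

\subsection{Stability of the Optimal Policy}

\begin{theorem}[Stability, uniformly in the scale]\label{thm:stab}
Let Assumption~\ref{as:cost} hold, let $P\in\cK_0$ and $\hat P\in\cK$, and put $\eps=\eps(P,\hat P)$ and $D=\hat J-J$. For all $h\in(0,1]$ and $w,u\in\RR$,
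\[
|\hat f^*-f^*|\lesssim\eps h^{2/3},\qquad |D(w+u)-D(w)|\lesssim\eps\,g(w)(1+|u|)^4 .
\]
Consequently, for $w\ge0$,
\[
|a_{\hat P}(w)-a_P(w)|\lesssim\eps\,g(w),\qquad \Delta\big(w,a_{\hat P}(w)\big)\lesssim\eps^2g(w)^2 .
\]
\end{theorem}

At a typical workload $w\asymp\ell$, the loss per customer is therefore $O(\eps^2h^{2/3})$.

\subsection{Roadmap of the proof of Theorem~\ref{thm:stab}}
The one-step error is small because the two models have the same means, so only the curvature of $\hat M$ contributes to it.

\begin{lemma}[One-step error]\label{lem:err}
For $P,\hat P\in\cK$, the function $a\mapsto e(w,a)\equiv(\hat P_a-P_a)\hat M(w)$ and its Lipschitz constant are both $O(\eps\,\om(w)^2)$.
\end{lemma}

The interarrival density enters only through the next lemma.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $P\in\cK_0$.
\begin{enumerate}
\item[(a)] Let $\phi$ be locally Lipschitz, with a derivative of at most linear growth. If $|\phi(w+u)-\phi(w)|\le B(1+|u|)^4$ for all $u$, then $a\mapsto P_a\phi(w)$ has Lipschitz constant $O(B)$.
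\item[(b)] For bounded measurable $\phi$, $j\ge0$ and $0\le u\le1$,
\[
|P_\circ^j\phi(w+u)-P_\circ^j\phi(w)|\lesssim\|\phi\|_\infty/\sqrt{j+1}.
\]
\end{enumerate}
\end{lemma}

Let $K$ be the smallest constant such that $|D(w+u)-D(w)|\le Kg(w)$ for all $w$ and all $0\le u\le1$. We bound $K$ in terms of itself, in two stages.

\textbf{From short to long distances.} We run the optimal queue from one level until it crosses another. The accumulated error is of order $\eps$. The constant $K$ enters only through the overshoot, which is small compared with the level. This bounds the oscillation of $D$ over a dyadic interval by a multiple of $\eps$ plus a small multiple of $K$.

\textbf{From long to short distances.} Within distance $1/\om(w)$ of $w$, the queue is a perturbation of a driftless random walk. The smoothing of this walk turns the oscillation bound into a bound on unit increments, gaining the factor $\om(w)$.

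Together the two stages give $K\le C\eps+K/2$.

\section{POCiQ for the $GI/GI/1$ Queue}\label{sec:alg}

\subsection{The Algorithm and Its Regret}

\noindent\textbf{Algorithm 1 (POCiQ).} For customer $1$, use $a_{\hat P}(0)$ with an arbitrary $\hat P\in\cK$. For $m=1,2,4,8,\dots$:
\begin{enumerate}
\item Let $P_m$ be the pair of empirical distributions of $U_1,\dots,U_m$ and $V_1,\dots,V_m$.
\item Choose $\hat P_m\in\cK$ minimizing $\eps(P_m,\hat P_m)$.
\item For customers $n=m+1,\dots,2m$, use $a_n=a_{\hat P_m}(W_n)$.
\end{enumerate}
The algorithm uses $h$, $\kappa$, and the demand and cost functions. It solves $O(\log N)$ one-dimensional control problems, which we assume to be solved exactly.

\begin{theorem}[Regret bound for POCiQ]\label{thm:upper}
Under Assumptions~\ref{as:cost} and~\ref{as:dist}, for all $h\in(0,1]$ and $N\ge1$,
\[
R(N)\le\bar R(N)\le C\big(1+h^{2/3}\log N\big).
\]
\end{theorem}

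\begin{remark}[The static benchmark]
A constant action with $d=d(a)<0$ has cost rate
\[
f^\circ+\big[h(\EE W_\infty+s)+G(a)+y|d|\big]/r .
\]
Kingman's inequality $\EE W_\infty\ge\EE(\xi_a^+)^2/(2|d|)$ \cite{King} shows that this is at least $f^\circ+c\sqrt h$ when $a$ is near $a^\circ$. Elsewhere $G\ge c$. By Lemma~\ref{lem:profile}(a), for small $h$ every constant action has regret of order at least $\sqrt h\,N$ as $N\to\infty$. Equivalently, the regret of POCiQ against the best constant action is at most $C(1+h^{2/3}\log N)-c\sqrt h\,N$. Charging for idle capacity only makes the static benchmark worse.
\end{remark}

\begin{remark}[Pricing with a fixed capacity]
Suppose $\mu$ is fixed and interior to the range of demand rates, with $\Pi'(\mu)>0$. Drop the constant staffing cost and take $\lambda^\circ=\mu$, $f^\circ=-\Pi(\mu)$ and $y=\mu\Pi'(\mu)$. Then \eqref{eq:G} holds in the single variable $r$. The proofs of Theorems~\ref{thm:stab} and~\ref{thm:upper} apply, with the drift adjusted through $r$. This covers the pricing problem of \cite[Section 6.1.1]{CLH} with its original costs.
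\end{remark}

\subsection{A Matching Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let Assumption~\ref{as:cost} hold, and let $\kappa$ exceed a suitable absolute constant. There are $c,h_1>0$ such that, for each $h\le h_1$ and all $N\ge N_0(h)$, every policy satisfies
\[
\sup_{P\in\cK_0}R(N)\ge c\,h^{2/3}\log N .
\]
The policy may depend on $h$ and $N$.
\end{theorem}

The bound already holds for a one-parameter family of $M/G/1$ queues. Under $P^\theta$, with $\theta\in[\frac12,\frac34]$, let $U$ be exponential and let $\PP(V>v)=\theta e^{-\theta v}$ for $v\ge0$. Write $a_\theta$ for the optimal policy. The key fact is that Theorem~\ref{thm:stab} is sharp for this family at most workloads of order $\ell$.

\begin{lemma}[Separation of optimal policies]\label{lem:sep}
For every compact interval $\cI\subset(0,\infty)$ and every $\eta>0$ there are $c_*,h_*>0$ such that, for all $h\le h_*$ and $\frac12\le\theta<\hat\theta\le\frac34$, the set
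\[
\big\{x\in\cI:\ |a_{\hat\theta}(\ell x)-a_\theta(\ell x)|\le c_*(\hat\theta-\theta)/\ell\big\}
\]
has Lebesgue measure at most $\eta$.
\end{lemma}

A policy with small regret cannot keep the workload in this exceptional set. After $m$ customers it also cannot distinguish $\theta$ from $\theta+c/\sqrt m$. It therefore loses order $h^{2/3}$ in each doubling of $m$.

\section{Conclusion}\label{sec:concl}
With known demand and unknown distributions, the minimax cost of learning the optimal dynamic policy of a large $GI/GI/1$ queue grows like $\nu^{-2/3}\log N$. One algorithm attains this rate and has a uniform guarantee at every scale.

The result relies on known means and on an observable workload. It does not cover an unknown demand curve. It also does not cover a provider who sees only the queue length and the elapsed times, for whom the convexity used here is not available. Multiple servers and abandonment are further open directions.

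\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}
We first record some notation and two elementary facts.

The action $a^-=(\underline s,\bar r)$ has negative drift. Fix $b_0\in(0,\frac12]$ such that $a[b]\equiv(r^\circ+b,r^\circ)\in\cA$ for $|b|\le b_0$. This action has drift $b$, and $G(a[b])\lesssim b^2$. The expected idle time $I(w,a)=\EE(w+\xi_a)^-$ satisfies $I(w,a)\lesssim(1+w)^{-2}$.

The variable $\xi_{a^\circ}$ has mean zero, variance bounded below and a bounded fourth moment. H\"older's inequality gives $\EE\xi_{a^\circ}^+\ge c$. Hence there is a constant $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:nondeg}
\PP(\xi_a\ge2\vartheta)\ge\vartheta\qquad\text{whenever }|a-a^\circ|\le\vartheta .
\end{equation}

Next, suppose $\phi(w)=\min_a\{hw+\tilde k(a)+P_a\psi(w)\}$ for $w\ge0$, where $\phi$ and $\psi$ are convex, and suppose $a$ attains the minimum at some $w>0$. Using the same action at $w-u$ and letting $u\downarrow0$ gives
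\begin{equation}\label{eq:env}
\phi'(w)\ge h+P_a\psi'(w).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:bell}}
Let $J_{\beta,f}$ be the optimal $\beta$-discounted cost for the stage cost $h(w+s)+k(a)-fr$. Since $(w+\xi_a)^+$ is jointly convex in $(w,a)$, value iteration shows that $J_{\beta,f}$ is convex and nondecreasing.

The map $f\mapsto J_{\beta,f}(0)$ decreases continuously from $+\infty$ to $-\infty$, so it vanishes at some $f_\beta$. All stage costs are positive if $f<\min_{\cA}k/r$, and the constant action $a^-$ keeps $\EE W_n$ bounded. Therefore $|f_\beta|\lesssim1$. Write $J_\beta=J_{\beta,f_\beta}$ and extend it by zero to $w<0$.

Starting from $w$, use $a^-$ until the first time $\tau$ at which the waiting time is zero. Truncate the increments below at $-B$, with $B$ so large that their mean stays below $-c$. The test functions $w+B$ and $(w+B)^2$ then give $\EE\tau\lesssim1+w$ and $\EE\sum_{n<\tau}W_n\lesssim(1+w)^2$. Hence
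\[
0\le J_\beta(w)\lesssim(1+w)+h(1+w)^2 .
\]
By convexity, $J_\beta'(w)\le J_\beta(2w+1)/(w+1)\lesssim1+hw$. Let $\beta\uparrow1$ along a sequence on which $f_\beta$ converges and $J_\beta$ converges locally uniformly. Dominated convergence in the discounted Bellman equation proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:two}}
The upper bound follows from \eqref{eq:tele} and $J\ge0$.

Let $v_j(w)$ be the minimal expected sum of $h(W_n+s_n)+k(a_n)-f^*r_n$ over $j$ stages, starting from $W_0=w$. It is convex and nondecreasing; extend it by $v_j(0)$ to $w<0$. By \eqref{eq:env} and induction,
\[
v_j'(w)\ge h\sum_{i=0}^{j-1}\PP\big(\bar r(U_1+\dots+U_i)<w\big).
\]
So there are $j_0,w_0\le C_h$ such that, for $j\ge j_0$, $w\ge w_0$ and all $a$, both $\EE[Vv_j'(w+\xi_a)]$ and $\EE[Uv_j'(w+\xi_a)]$ exceed the Lipschitz constant of the stage cost in $a$. The optimal finite-horizon policy therefore uses $a^-$ whenever $W_n\ge w_0$ and more than $j_0$ stages remain.

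Let $j\ge2j_0$ and $m=j-j_0$, and let $\xi_i$ denote the increments under $a^-$. Considering the last visit below $w_0$ before time $m$ gives
\[
W_m^2\le\Big(\Big(w+\sum_{i<m}\xi_i\Big)^+\Big)^2+\sum_{l<m}\Big(\Big(w_0+\bar sV_l+\sum_{l<i<m}\xi_i\Big)^+\Big)^2 .
\]
A centered sum of $i$ increments has eighth moment $O(i^4)$, and the drift is negative. Hence the $l$th term of the last sum has mean at most $C_h(m-l)^{-2}$. The first term has mean $O(1)$ if $w\le m|d(a^-)|/2$, and mean $O(w^3/m)$ otherwise. The last $j_0$ stages add at most $j_0$ service times. Thus $\EE W_j^2\le C_h(1+w^3/j)$.

Telescoping as in \eqref{eq:tele} now gives
\[
v_j(w)\ge J(w)-\EE J(W_j)\ge J(w)-C_h(1+w^3/j).
\]
For an arbitrary policy, take $n=\lfloor N^{1/3}\rfloor$. Since $\EE W_{n+1}^3\lesssim n^3\le N$, for large $N$ we have
\[
R(N)\ge\bar R(n)+\EE\big[v_{N-n}(W_{n+1})-J(W_{n+1})\big]\ge\bar R(n)-C_h .
\]
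The remaining values of $N$ are absorbed in $C_h$.\qed

\subsection{Proof of Lemma~\ref{lem:profile}}
\emph{(a)} Since $\sum_{n\le N}\EE[d(a_n)+I(W_n,a_n)]=\EE W_{N+1}$, every policy satisfies
\begin{equation}\label{eq:Rform}
R(N)=\EE\sum_{n\le N}\big[h(W_n+s_n)+G(a_n)+yI(W_n,a_n)-\gamma r_n\big]-y\,\EE W_{N+1}.
\end{equation}
Under $a_P$ we have $R(N)\le0$. The definition of $R$ then gives $h\sum_{n\le N}\EE W_n\lesssim N$, so $\liminf_N\EE W_N<\infty$. Now \eqref{eq:Rform} forces $\gamma\ge0$.

For the upper bound, consider the action $a[b]$ and write $W'=(w+\xi)^+$. For $L\ge1$, apply $-\log(1+x)\le-x+x^2/(1+x)$ with $x=(W'-w)/(L+w)$. Here $W'-w\ge\xi$, $|W'-w|\le|\xi|$ and $1/(1+x)\le1+|\xi|$. Therefore
\[
\EE[-\log(L+W')]+\log(L+w)\le-\frac b{L+w}+\frac{C_1}{(L+w)^2},
\]
where $C_1$ does not depend on $L$. Also $\EE (W')^2-w^2\le2wb+C$.

Take $L=(C_1+1)/b_0$. Use $b=(C_1+1)/(L+w)$ when $w\le\ell$, and $b=-b_0/\ell$ when $w>\ell$. Under this policy the function $(w/\ell)^2-\log(L+w)$, which is bounded below, has drift at most $-c\,\om(w)^2+C\ell^{-2}$. So the long-run average of $\EE\om(W_n)^2$ is $O(\ell^{-2})$. The first three terms in \eqref{eq:Rform} are $O(\om(W_n)^2)$. Since $R(N)\ge-C_h$ by Lemma~\ref{lem:two}, we obtain $\gamma\lesssim\ell^{-2}$.

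\emph{(b)} Let $Z=\sup|z|/(\om+\om^2)$. It is finite by Lemma~\ref{lem:bell}. Fix $B\ge1$ and $x\in\RR$. If $B\om(x)>b_0$, then $|z(x)|\lesssim1+hx^+\lesssim B(\om+\om^2)(x)$.

Otherwise $x\ge1$. Let $[x_1,x_2]$ be $[x/2,x]$ or $[x,2x]$, and let $a=a[b]$ with $b=\pm B\om(x)$. By \eqref{eq:bell} and $\gamma\ge0$, we have $P_aM-M\ge-CB^2\om(x)^2$ on $[x_1,x_2]$. Integrating over this interval gives
\begin{align*}
-CB^2x\,\om(x)^2&\le\EE\int_0^{\xi_a}\big[M(x_2+u)-M(x_1+u)\big]du\\
&=b\big[M(x_2)-M(x_1)\big]+O(Z\om(x)).
\end{align*}
Both signs of $b$ are allowed and $1/x\le2\om(x)$, so
\[
|M(x_2)-M(x_1)|/x\lesssim(B+Z/B)\,\om(x).
\]
By convexity, $z(x)$ lies between the slopes of $M$ on the two intervals. Thus $Z\le C(B+Z/B)$, and a large constant $B$ gives $Z\lesssim1$.

\emph{(c) and (d)} Define
\[
H(w,a)=\EE\big[M(w+\xi_a)-M(w)-z(w)\xi_a\big]\ge0 .
\]
At $a=a_P(w)$, equation \eqref{eq:bell} reads
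\begin{equation}\label{eq:ricc}
h(w+s)+G(a)+z(w)d(a)+H(w,a)=\gamma r .
\end{equation}
If $\om(w)\le1$, then (a), (b) and \eqref{eq:G} give $|a-a^\circ|\lesssim\om(w)$ and $H(w,a)\lesssim\om(w)^2$. Otherwise (c) is trivial.

If $\om(w)$ is below a small constant, then \eqref{eq:nondeg} applies to $a$, and convexity gives $H(w,a)\ge\vartheta^2[z(w+\vartheta)-z(w)]$. So $z(w+\vartheta)-z(w)\lesssim\om(w)^2$. For all other $w\in\RR$ the same bound follows from (b). Summing $O(1+|u|)$ such increments proves (d).

\emph{(e)} Suppose $w\ge\ell$ and $z(w)\le0$. Then $|z(w)|\le|z(\ell)|\lesssim1/\ell$, so $G(a)+z(w)d(a)\ge-C\ell^{-2}$, and \eqref{eq:ricc} gives $w\lesssim\ell$. Thus $z(w)>0$ for $w\ge C\ell$. After enlarging $C$, \eqref{eq:ricc} also gives $z(w)d(a)\le-hw/2$ there. Since $z(w)\lesssim w/\ell^2$ by (b), we conclude that $d(a)\le-c/\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:lyap}}
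\emph{(a)} Let $W'=(w+\xi_a)^+$. Since $M(W')=M(w+\xi_a)-y(w+\xi_a)^-$,
\[
\EE M(W')-M(w)=\Delta(w,a)-h(w+s)-G(a)-yI(w,a)+\gamma r .
\]
Apply $\log(1+x)\le x-(x^2\wedge1)/4$ with $x=(W'-w)/(1+w)$. By \eqref{eq:nondeg}, $\EE(\xi_a^+\wedge1)^2\ge c-C|a-a^\circ|^2$ for every $a$. This gives the Hardy-type inequality
\begin{align*}
\EE\log\frac{1+W'}{1+w}&\le\frac{d(a)+I(w,a)}{1+w}-\frac{\EE(\xi_a^+\wedge1)^2}{4(1+w)^2}\\
&\le C|a-a^\circ|^2+I(w,a)-\frac c{(1+w)^2}.
\end{align*}
Adding a small multiple of it to the identity for $M$ proves the drift bound. The other claims follow from Lemma~\ref{lem:profile}(b) and (e).

\emph{(b)} The mean of $\xi_a$ is $d(a)$ in every model. By Lemma~\ref{lem:profile}(c) and (e), applied to $\hat P_n$, the drift at $W_n=w$ is $O(1/(1+w))$ for $w\le C\ell$ and at most $-c/\ell$ otherwise. Hence
\[
\EE[W_{n+1}^{12}\mid\text{past}]-w^{12}\le12w^{11}d(a_n)+C(1+w^{10})\le-cw^{11}/\ell+C\ell^{10}.
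\]
Summing over $n$ proves both bounds.\qed

\subsection{Proofs of Lemmas~\ref{lem:err} and~\ref{lem:smooth}}
\begin{proof}[Proof of Lemma~\ref{lem:err}]
Let $\phi(x)=\hat M(w+x)-\hat M(w)-\hat z(w)x$. The means agree, so $e(w,a)=\hat\EE\phi(\xi_a)-\EE\phi(\xi_a)$. The derivative $\phi'$ is monotone, and $|\phi'(x)|\lesssim(1+|x|)^3\om(w)^2$ by Lemma~\ref{lem:profile}(d).

Suppose a function $\psi$ has variation at most $B(1+x)^4$ on $[0,x]$ for every $x$. Integration by parts and summation over dyadic intervals give $|\int\psi\,d(\hat F_X-F_X)|\lesssim B\eps$.

For fixed $u$, the functions $\phi(sv-ru)$, $v\phi'(sv-ru)$ and $u\phi'(sv-ru)$ have this property in $v$, with $B\lesssim(1+u)^4\om(w)^2$. The same holds with $u$ and $v$ exchanged. Replacing one marginal at a time, we see that their expectations under $P$ and $\hat P$ differ by $O(\eps\om(w)^2)$. The first function bounds $e$. The other two bound its derivative along any segment in $\cA$.
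\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(a) The partial derivatives of $P_a\phi(w)$ are $\EE[V\phi'(w+\xi_a)]$ and $-\EE[U\phi'(w+\xi_a)]$. Integrate by parts in $u$, with antiderivative $-[\phi(w+sV-ru)-\phi(w)]/r$. Assumption~\ref{as:dist} bounds both results by $CB$.

(b) The density $q$ has variation at most $\kappa$, and $\int_0^2q\ge\frac12$. Partitioning $[0,2]$ into $\lceil8\kappa\rceil$ equal intervals shows that $q\ge\frac18$ on one of them. So the law of $U$ contains a uniform component of fixed width and fixed weight $c$. A sum of $j$ increments contains a binomial$(j,c)$ number $Y$ of such uniform summands.

A sum of $i\ge1$ of these uniforms has a unimodal density with maximum $O(i^{-1/2})$. A shift by at most $1$ therefore changes its law by $O(i^{-1/2})$ in total variation. Finally, $\EE(1+Y)^{-1/2}\lesssim(j+1)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}
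Note that $D=\hat M-M$ and that $D=0$ on $(-\infty,0]$. The constant $K$ of Section~\ref{sec:regret} is finite by Lemma~\ref{lem:profile}(b), because $\om+\om^2\lesssim g$. Summing unit increments gives
\begin{equation}\label{eq:K}
|D(w+u)-D(w)|\lesssim Kg(w)(1+|u|)^4 .
\end{equation}

\paragraph{Step 1: the equation for $D$.}
For $w\ge0$, write $a=a_P(w)$ and $\hat a=a_{\hat P}(w)$. Then
\begin{gather}
(\hat Q-Q)(w,\hat a)\le D(w)\le(\hat Q-Q)(w,a),\label{eq:sand}\\
(\hat Q-Q)(w,a')=P_{a'}D(w)+e(w,a')-(\hat\gamma-\gamma)r'\qquad\text{for }a'=(s',r')\in\cA.\label{eq:diffQ}
\end{gather}
Sum the upper bound along the optimal chain of $P$, and use Lemma~\ref{lem:err}:
\[
(\hat\gamma-\gamma)\sum_{n\le N}\EE r_n\le\EE D(W_{N+1})+C\eps\sum_{n\le N}\EE\om(W_n)^2 .
\]
By Lemma~\ref{lem:lyap}, the first term on the right is $o(N)$ and the last sum is at most $CN\ell^{-2}+C_h$. No density has been used, so we may exchange $P$ and $\hat P$. This proves $|\hat\gamma-\gamma|\lesssim\eps\ell^{-2}$. Since $\ell^{-2}\le\om^2$, it follows that
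\begin{equation}\label{eq:sub}
D(w)\le P_aD(w)+C\eps\om(w)^2,\qquad -D(w)\le\hat P_{\hat a}(-D)(w)+C\eps\om(w)^2 .
\end{equation}

\paragraph{Step 2: two Lyapunov functions.}
Consider the optimal chain of $P$, started at $W_0=w$. By Lemma~\ref{lem:lyap}(a), there is $c_1\in(0,1)$ such that $\Lambda$ has drift at most $-c\,\om^2$ at all states up to $x_0\equiv c_1\ell-1$.

By \eqref{eq:env}, $z$ has drift at most $-h=-\ell^{-3}$ at every positive state. So, for a large constant $C_2$, the function $\Lambda_1=\Lambda+C_2\ell z$ has drift at most $-c\,\om^2$ at every positive state.

For each stopping time $\tau$ below, put $S=\EE\sum_{n<\tau}\om(W_n)^2$. It is finite because $\Lambda$ and $\Lambda_1$ are bounded below, and hence $\EE\tau<\infty$. The expected absolute one-step changes of $D$, $\Lambda$ and $\Lambda_1$ at $W_n$ are at most $C_h(1+W_n)\le C_h\om(W_n)^2$. This justifies optional stopping, and \eqref{eq:sub} gives
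\begin{equation}\label{eq:stop}
D(w)\le\EE D(W_\tau)+C\eps S .
\end{equation}
The same statements hold for $-D$ and the optimal chain of $\hat P$.

Let $L\ge4$ be a constant, to be chosen in Step 4. Suppose first that $c_1\ell<L$, and let $\tau$ be the hitting time of $0$. Then $S\lesssim\Lambda_1(w)-\Lambda_1(0)\lesssim L(1+w)^2$, so $|D(w)|\lesssim L\eps(1+w)^2$. Since $g(w)\ge(1+w)^2/\ell^3$, we get $K\lesssim L^4\eps$. In Steps 3 and 4 we may therefore assume $1+x_0\ge L$. The implied constants there do not depend on $L$.

\paragraph{Step 3: oscillation over dyadic intervals.}
We treat two cases together.
\begin{itemize}
\item[(i)] $0\le w\le x\le x_0$, and $\tau$ is the first time that $W_n\ge x$. We use $\Lambda$.
\item[(ii)] $w>x=x_0$, and $\tau$ is the first time that $W_n\le x$. We use $\Lambda_1$.
\end{itemize}
In both cases $g(x)\asymp\om(x)\asymp1/(1+x)$ and $\EE\tau\lesssim(1+x)^2S$. The overshoot $X=|W_\tau-x|$ is at most the largest absolute increment before $\tau$, so $\EE X^{16}\lesssim\EE\tau$. Therefore
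\begin{equation}\label{eq:over}
\om(x)\,\EE(1+X)^4\lesssim(1+x)^{-1/2}(1+S)^{1/4}.
\end{equation}

By Lemma~\ref{lem:profile}(b) and (d), the relevant Lyapunov function changes by $O(\om(x)(1+X)^3)$ between $x$ and $W_\tau$. In case (ii) this uses $\ell\om(x_0)\lesssim1$. Between $w$ and $x$ it changes by $O(B)$, where
\[
B=1+\log\frac{1+x}{1+w}\ \text{ in case (i)},\qquad B=t(w)^2\ \text{ in case (ii)}.
\]
Hence $S\lesssim B+(1+S)^{1/4}$, and so $S\lesssim B$. Combining \eqref{eq:K}, \eqref{eq:stop} and \eqref{eq:over}, and then repeating the argument for $-D$, we obtain
\begin{equation}\label{eq:long}
|D(w)-D(x)|\lesssim\big(\eps+K(1+x)^{-1/2}\big)B .
\end{equation}

Now let $x\ge0$ be arbitrary. Define
\[
\cI_x=\Big\{w\ge0:\ \tfrac12\le\tfrac{1+w}{1+x}\le2\Big\},\qquad 1+x_*=\min\big\{\max(2+2x,L),\,1+x_0\big\}\ge L .
\]
Each $w\in\cI_x$ satisfies either $1\le(1+x_*)/(1+w)\le L$ or $w>x_*=x_0$. Applying \eqref{eq:long} with the level $x_*$ gives
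\begin{equation}\label{eq:osc}
\sup_{w\in\cI_x}|D(w)-D(x)|\lesssim\Omega\,t(x)^2,\qquad\Omega\equiv(\eps+KL^{-1/2})\log L .
\end{equation}

\paragraph{Step 4: unit increments.}
Both $a$ and $\hat a$ lie within $O(\om(w))$ of $a^\circ$. So \eqref{eq:K}--\eqref{eq:diffQ} and Lemmas~\ref{lem:err} and~\ref{lem:smooth}(a) give
\begin{equation}\label{eq:flat}
|P_\circ D(w)-D(w)|\lesssim(\eps+K)\,\om(w)g(w).
\end{equation}
For $w<0$ this follows directly from \eqref{eq:K}.

Fix $\delta\in(0,\frac18]$, $x\ge0$ and $u\in[0,1]$. Put $\rho=1/\om(x)\le1+x$, so that $g(x)=t(x)^2/\rho$. If $\rho\le1/\delta$, then \eqref{eq:osc} gives $|D(x+u)-D(x)|\lesssim\Omega g(x)/\delta$.

Otherwise $\rho>8$, and the window $|w-x|\le\rho/2$ lies in $\cI_x$. Choose a cutoff $\chi$ with values in $[0,1]$ that equals $1$ for $|w-x|\le\rho/8$, vanishes for $|w-x|\ge\rho/4$, and has $|\chi'|\lesssim\rho^{-1}$ and $|\chi''|\lesssim\rho^{-2}$. Let $\phi=\chi\cdot(D-D(x))$. By \eqref{eq:osc}, $\|\phi\|_\infty\lesssim\Omega t(x)^2$. With $\xi=\xi_{a^\circ}$,
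\begin{align*}
P_\circ\phi(w)-\phi(w)={}&\chi(w)\,\big[P_\circ D(w)-D(w)\big]+\big[D(w)-D(x)\big]\,\EE\big[\chi(w+\xi)-\chi(w)\big]\\
&+\EE\big[(\chi(w+\xi)-\chi(w))(D(w+\xi)-D(w))\big].
\end{align*}
Inside the window, we bound the first term by \eqref{eq:flat}, the second by \eqref{eq:osc} and $\EE\xi=0$, and the third by \eqref{eq:K}. Outside the window, $\phi(w)=0$ and $|P_\circ\phi(w)|\le\|\phi\|_\infty\PP(|\xi|\ge\rho/4)$. Altogether,
\[
\|P_\circ\phi-\phi\|_\infty\lesssim(\Omega+K)\,t(x)^2/\rho^2 .
\]

Write $\phi=P_\circ^j\phi+\sum_{i<j}P_\circ^i(\phi-P_\circ\phi)$ with $j=\lceil\delta^2\rho^2\rceil$. Lemma~\ref{lem:smooth}(b) gives
\begin{align*}
|D(x+u)-D(x)|=|\phi(x+u)-\phi(x)|&\lesssim\frac{\Omega t(x)^2}{\delta\rho}+\delta\rho\,\frac{(\Omega+K)t(x)^2}{\rho^2}\\
&\lesssim\Big(\frac\Omega\delta+\delta K\Big)g(x).
\end{align*}
Thus $K\le C_3(\Omega/\delta+\delta K)$, where $C_3$ depends on neither $\delta$ nor $L$. Choose $\delta$ with $C_3\delta\le\frac14$, and then $L$ with $C_3\delta^{-1}L^{-1/2}\log L\le\frac14$. We obtain $K\le C\eps+K/2$, so $K\lesssim\eps$.

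\paragraph{Step 5: the policy.}
By \eqref{eq:diffQ} and Lemmas~\ref{lem:err} and~\ref{lem:smooth}(a), the function $(\hat Q-Q)(w,\cdot)$ has Lipschitz constant at most $C\eps g(w)$. Strong convexity of $\hat Q(w,\cdot)$ gives
\[
0\le Q(w,\hat a)-Q(w,a)\le-\tfrac\alpha2|\hat a-a|^2+C\eps g(w)|\hat a-a| .
\]
The last two claims follow.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{The algorithm is well defined.}
The hitting-time argument in Step 2 above needs no density, and it works for every $h$ with constants $C_h$. Applied to two solutions for the same $P$, it shows that the solution in Lemma~\ref{lem:bell} is unique. By the Arzel\`a--Ascoli theorem, $a_P(w)$ is then continuous in $(P,w)$ for the weak topology on $\cK$. The set $\cK$ is weakly compact and $\eps$ is jointly lower semicontinuous. So the minimum in the algorithm is attained by a Borel selector \cite[Proposition 7.33]{BS}.

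\paragraph{Estimation error.}
Let $\eps_m=\eps(P,\hat P_m)\le2\eps(P,P_m)$. The functions $(1+x)^5\mathbf 1\{X>x\}$, $x\ge0$, form a VC-subgraph class with envelope $(1+X)^5\in L^4$. For such a class, the $L^4$ norm of the supremum of the empirical process is at most a constant times the $L^4$ norm of the envelope \cite[Theorems 2.6.7 and 2.14.1]{VW}. Hence $\EE\eps_m^4\lesssim m^{-2}$. Also $\eps_m\lesssim1$.

\paragraph{Regret in one cycle.}
Let sums run over $m<n\le2m$, and put $\Delta_n=\Delta(W_n,a_n)$ and $Y=\sum t(W_n)^5\ge m$. Since $g^2\lesssim\om^2+\ell^{-2}t^5\lesssim1+\ell^{-2}t^5$, Theorem~\ref{thm:stab} gives the two bounds
\begin{equation}\label{eq:cycle}
\sum\Delta_n\lesssim\eps_m^2\Big(\sum\om(W_n)^2+\ell^{-2}Y\Big),\qquad \sum\Delta_n\lesssim\eps_m^2\big(m+\ell^{-2}Y\big).
\end{equation}
The variable $\eps_m$ is determined before the cycle starts. So Lemma~\ref{lem:lyap}(a) gives
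\[
\EE\Big[\eps_m^2\sum\om(W_n)^2\Big]\lesssim\EE\Big[\eps_m^2\Big(\sum\Delta_n+m\ell^{-2}+|\Lambda(W_{m+1})|+|\Lambda(W_{2m+1})|\Big)\Big].
\]
Insert the second bound of \eqref{eq:cycle} here, and insert the result in the first bound. This yields
\[
\EE\sum\Delta_n\lesssim m\,\EE\eps_m^4+\ell^{-2}\EE[\eps_m^2Y]+\EE\big[\eps_m^2\big(|\Lambda(W_{m+1})|+|\Lambda(W_{2m+1})|\big)\big].
\]
Lemma~\ref{lem:lyap} and $\EE W_n\lesssim n$ give $\EE Y^2\lesssim m^2$ and $\EE\Lambda(W_n)^2\lesssim n^{1/3}$. By the Cauchy--Schwarz inequality,
\[
\EE\sum\Delta_n\lesssim m^{-5/6}+\ell^{-2}.
\]
The first customer contributes $O(1)$. Summing over $m=1,2,4,\dots$ below $N$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:sep}}
For $\kappa$ large enough, all $P^\theta$ lie in $\cK_0$, and $\eps(P^\theta,P^{\hat\theta})\lesssim\delta\equiv\hat\theta-\theta$. We write $P=P^\theta$ and $\hat P=P^{\hat\theta}$.

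Let $E$ be an independent standard exponential variable, and put $T_\theta\phi(w)=\EE\phi(w+r^\circ E/\theta-r^\circ U)$. For continuous $\phi$ of polynomial growth, $T_\theta\phi$ is $C^2$, and $(1-r^\circ\theta^{-1}\partial)(1+r^\circ\partial)T_\theta\phi=\phi$. Since $V$ equals $E/\theta$ with probability $\theta$ and is zero otherwise, it follows that
\begin{equation}\label{eq:T}
P_\circ\phi=T_\theta\phi-\frac{(1-\theta)r^\circ}\theta(T_\theta\phi)',\qquad P_\circ\phi-\phi=\frac{(r^\circ)^2}\theta(T_\theta\phi)'' .
\end{equation}

Suppose the lemma fails along a sequence with $h\to0$ and $c_*\to0$. We pass to subsequences freely. In particular, $\theta$ and $\hat\theta$ converge, and we use the same letters for their limits. Below, $w=\ell x$, and all error terms are uniform for $x$ in compact subsets of $(0,\infty)$. There $\om(w)$ and $g(w)$ are $O(1/\ell)$.

\paragraph{Step 1: the Riccati limit.}
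By Lemma~\ref{lem:profile}(b) and (d), the functions $\zeta_h(x)=\ell\hat z(\ell x)$ are locally bounded and satisfy $|\zeta_h(x)-\zeta_h(x')|=O(|x-x'|+1/\ell)$. So they converge locally uniformly to a locally Lipschitz function $\zeta$. Also $\ell^2\hat\gamma r^\circ\to\Gamma$.

Let $\hat H$ be the function $H$ of \eqref{eq:ricc} for the model $\hat P$. By Lemma~\ref{lem:profile}(d), $\hat H(w,\cdot)$ has Lipschitz constant $O(\ell^{-2})$. By \eqref{eq:G},
\[
\min_a\{G(a)+\hat z(w)d(a)\}=-b_*\hat z(w)^2+o(\ell^{-2})
\]
for a constant $b_*>0$. The minimizer of this expression and $\hat a$ both lie within $O(1/\ell)$ of $a^\circ$. So \eqref{eq:bell} and \eqref{eq:T} give
\[
\frac{(r^\circ)^2}{\hat\theta}(T_{\hat\theta}\hat z)'(w)=\hat H(w,a^\circ)=\hat\gamma r^\circ-hw+b_*\hat z(w)^2+o(\ell^{-2}).
\]
Since $T_{\hat\theta}\hat z=\hat z+O(\ell^{-2})$, the limit satisfies
\begin{equation}\label{eq:ode}
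\frac{(r^\circ)^2}{\hat\theta}\,\zeta'(x)=\Gamma-x+b_*\zeta(x)^2 .
\end{equation}
Thus $\zeta$ is real analytic. No affine function solves \eqref{eq:ode}, so $\zeta'$ is not constant on any set of positive measure.

\paragraph{Step 2: the action gradient.}
Let $\psi_h(x)=\ell\delta^{-1}(T_\theta D)'(\ell x)$. Theorem~\ref{thm:stab}, \eqref{eq:flat} and \eqref{eq:T} give
\[
|(T_\theta D)'|\lesssim\delta g,\qquad|(T_\theta D)''|\lesssim\delta\om g\qquad\text{on }\RR .
\]
So $\psi_h$ converges locally uniformly to a locally Lipschitz function $\psi$.

The size-biased versions of $U$ and $V$ are sums of two independent exponentials. Hence, at $a^\circ$,
\[
\partial_sP_aD(w)=\EE(T_\theta D)'(w+r^\circ E/\theta),\qquad\partial_rP_aD(w)=-\EE(P_\circ D)'(w-r^\circ E).
\]
By \eqref{eq:T} and the bound on $(T_\theta D)''$, these equal $\pm(T_\theta D)'(w)+O(\delta\ell^{-2})$. Differentiating the exponential densities of $sV$ and $rU$ shows that the Hessian of $P_aD(w)$ in $a$ is $O(\delta/\ell)$. Together with \eqref{eq:diffQ} and Lemma~\ref{lem:err}, this gives
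\begin{equation}\label{eq:grad}
\nabla_a(\hat Q-Q)(w,a')=\frac\delta\ell\,\psi_h(x)\,(1,-1)+O(\delta\ell^{-2})\qquad\text{when }|a'-a^\circ|=O(1/\ell).
\end{equation}

\paragraph{Step 3: $\psi$ vanishes only on a null set.}
By \eqref{eq:sand} and \eqref{eq:grad},
\[
\ell^2\delta^{-1}\big[(\hat Q-Q)(w,a^\circ)-D(w)\big]=O(|\psi_h(x)|+1/\ell).
\]
By \eqref{eq:diffQ} and \eqref{eq:T}, the left side equals $(r^\circ)^2(\psi_h'/\theta+\varphi_h')-\Gamma_h$. Here $\Gamma_h=\ell^2\delta^{-1}(\hat\gamma-\gamma)r^\circ$ is bounded, and
\[
\varphi_h(x)=\frac\ell\delta\Big(\frac{T_{\hat\theta}\hat z}{\hat\theta}-\frac{T_\theta\hat z}\theta\Big)(\ell x)=-\frac{\zeta_h(x)}{\theta\hat\theta}+O(1/\ell).
\]
The last equality uses $(T_{\hat\theta}-T_\theta)\hat z(w)=O(\delta\ell^{-2})$, which follows from Lemma~\ref{lem:profile}(d).

Pass to the limit in the sense of distributions, with $\Gamma_h\to\Gamma_1$. Almost everywhere on $\cI$,
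\[
(r^\circ)^2\Big(\frac{\psi'}\theta-\frac{\zeta'}{\theta\hat\theta}\Big)-\Gamma_1=O(|\psi|).
\]
On the set $\{\psi=0\}\cap\cI$ we have $\psi'=0$ almost everywhere, so $\zeta'$ is almost everywhere constant there. By Step 1 this set is null.

\paragraph{Step 4: conclusion.}
For small $h$, both $a=a_\theta(w)$ and $\hat a=a_{\hat\theta}(w)$ are interior, so $\nabla Q(w,a)=\nabla\hat Q(w,\hat a)=0$. The Hessian of $Q(w,\cdot)$ is $O(1)$, as we see by differentiating the densities in $H(w,\cdot)$. Therefore
\[
|\nabla(\hat Q-Q)(w,\hat a)|=|\nabla Q(w,\hat a)|=O(|\hat a-a|).
\]
By \eqref{eq:grad}, the exceptional sets lie in $\{x\in\cI:|\psi(x)|\le o(1)\}$. Their measure tends to zero by Step 3, which is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
By Lemma~\ref{lem:two}, it suffices to prove $\sup_\theta\bar R_\theta(N)\ge c\,\ell^{-2}\log N$ for all large $N$, where the subscript denotes the model $P^\theta$. We may assume that $\bar R_\theta(N)\le\log N$ for every $\theta$.

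Let $m$ be a power of two in $[\sqrt N,N/4]$. For $N\ge N_0(h)$, Lemma~\ref{lem:lyap}(a) gives
\begin{equation}\label{eq:avg}
\sum_{n\le4m}\EE_\theta\big[\om(W_n)^2+|a_n-a^\circ|^2\big]\lesssim m\ell^{-2}.
\end{equation}
By Markov's inequality there is a compact interval $\cI\subset(0,\infty)$, the same for all small $h$, such that the expected number of $n\in(m,2m]$ with $W_n/\ell\notin\cI$ is at most $m/4$.

\paragraph{The workload cannot concentrate.}
For $x>0$,
\[
\EE_\theta\big[(W_{n+1}-x)^+-(W_n-x)^+\mid\text{past}\big]=d(a_n)\mathbf 1\{W_n>x\}+\sigma_{a_n}(x-W_n),
\]
where $\sigma_a(v)=\EE(\xi_a-v)^+$ for $v\ge0$ and $\sigma_a(v)=\EE(v-\xi_a)^+$ for $v<0$. The density of $\xi_a$ is exponential on each half-line, so it is at most $C\sigma_a$. Summing over $n$ and integrating over a Borel set $B\subset(0,\infty)$ gives
\[
\sum_{n\le N'}\PP_\theta(W_{n+1}\in B)\lesssim|B|\Big(\EE_\theta W_{N'+1}+\sum_{n\le N'}\EE_\theta|a_n-a^\circ|\Big).
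\]
By \eqref{eq:avg}, some $N'\in[2m,4m)$ has $\EE_\theta W_{N'+1}\lesssim\ell$, and $\ell\le m/\ell$ for large $N$. The last sum is $O(m/\ell)$ by \eqref{eq:avg} and the Cauchy--Schwarz inequality. So, for any set of measure at most $\eta$, the expected number of $n\in(m,2m]$ with $W_n/\ell$ in that set is $O(\eta m)$. Fix $\eta$ so that this number is at most $m/4$, and take $c_*,h_*$ from Lemma~\ref{lem:sep}.

\paragraph{Testing.}
Let $\theta\in[\frac12,\frac58]$ and $\hat\theta=\theta+c_2/\sqrt m$. The Kullback--Leibler divergence between $P^\theta$ and $P^{\hat\theta}$ is $O(c_2^2/m)$. For a small constant $c_2$, Pinsker's inequality shows that the laws of the first $2m$ observations are within $\frac14$ in total variation. For $n\le2m$, the pair $(W_n,a_n)$ is the same function of these observations and the seed in both models.

Let $\mathcal E_n$ be the event $|a_{\hat\theta}(W_n)-a_\theta(W_n)|>c_*(\hat\theta-\theta)/\ell$. The two bounds of $m/4$ and Lemma~\ref{lem:sep} give $\sum_{m<n\le2m}\PP_\theta(\mathcal E_n)\ge m/2$. On $\mathcal E_n$, inequality \eqref{eq:gap} gives
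\[
\Delta_\theta(W_n,a_n)+\Delta_{\hat\theta}(W_n,a_n)\ge\frac c{m\ell^2}.
\]
Integrating against the minimum of the two laws, we obtain
\[
\sum_{m<n\le2m}\big[\EE_\theta\Delta_\theta(W_n,a_n)+\EE_{\hat\theta}\Delta_{\hat\theta}(W_n,a_n)\big]\ge\frac c{m\ell^2}\sum_{m<n\le2m}\Big(\PP_\theta(\mathcal E_n)-\frac14\Big)\ge\frac c{4\ell^2}.
\]
Now integrate over $\theta\in[\frac12,\frac58]$ and sum over the admissible $m$, of which there are at least $c\log N$. The result is
\[
\int_{1/2}^{3/4}\bar R_\theta(N)\,d\theta\ge c\,\ell^{-2}\log N=c\,h^{2/3}\log N,
\]
which proves the theorem.\qed

\end{document}
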